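\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Fixation probabilities for the Moran process with three strategies: lower bounds on the size of formulas and linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With two strategies, the fixation probabilities of the Moran process are given by a short formula, however the fitnesses depend on the frequencies. For three strategies and population size $N$, Ferreira and Neves gave a linear system with $(N-1)(N-2)/2$ unknowns, together with explicit upper and lower bounds. We prove unconditional limits on how far these results can be improved. Suppose first that the fitnesses are arbitrary positive functions of the state and that the three initial frequencies are bounded away from zero. A formula made of sums, products, quotients, powers, minima and maxima of positive quantities then needs size $N^{\Omega(\log N)}$ to approximate a fixation probability with uniform error smaller than $1/2$. The proof uses an example, with unbounded fitness ratios, in which the winner changes $N^{\Omega(\log N)}$ times as one parameter varies. If subtraction is allowed, there is still no exact formula of polynomial size and bounded nesting depth, even for fitnesses arbitrarily close to neutral. For fitnesses given by a $3\times3$ pay-off matrix, we show that no smaller linear system with matrix affine in the pay-offs yields the fixation probabilities from their two-strategy boundary values.
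\end{abstract}

\section{Introduction}
\label{intro}

The Moran process \cite{moran} describes a population of constant size $N$. At each step an individual, chosen in proportion to its fitness, produces a copy of itself which takes the place of a uniformly chosen individual. In Evolutionary Game Theory \cite{nowaknature,taylor} the types are called strategies and their fitnesses depend on the composition of the population. With two strategies, the probability that one of them takes over is a quotient of two sums of products, see (\ref{twoformula}). This formula contains no subtraction and holds for any dependence of the fitnesses on the frequencies.

Ferreira and Neves \cite{FN} studied the case of three strategies. In place of a formula they have a linear system with $(N-1)(N-2)/2$ unknowns, and by coupling they derive explicit upper and lower bounds for its solution. They point out that these bounds may be far from the true value and express the hope that better ones will be found. Later progress concerns special regimes. The bounds for constant fitnesses were extended to graphs in \cite{GRS}, and weak selection was treated in \cite{braga}. A recursive series solution of the diffusion approximation with constant fitnesses was found in \cite{YFM}. Hardness results are known for populations structured by a graph \cite{ICN}. For a well-mixed population, however, we know of no proof that an exact formula, or a short and accurate bound, cannot be found.

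In this paper we give such proofs. Our results are the following, where in the first two the initial frequencies are bounded away from zero and $N$ is large.
\begin{itemize}
\item There is $c>0$ such that no subtraction-free formula of size at most $N^{c\log N}$ approximates the fixation probability with uniform error less than $1/2$ (Theorem \ref{theopositive}). If such a formula is a valid lower bound, then for some fitnesses it is arbitrarily close to $0$ while the true probability is arbitrarily close to $1$. The bounds of \cite{FN} are subtraction-free formulas of size $O(N^3)$.
\item Even with subtraction, no formula of polynomial size with a bounded number of nested sums, products and quotients gives the exact fixation probability (Theorem \ref{theoclosed}). This remains true for fitnesses in an arbitrarily small neighborhood of the neutral ones.
\item For $3\times3$ pay-off matrices, the system of \cite{FN} has the least possible number of unknowns among the systems whose matrix is affine in the pay-offs and whose right-hand side is polynomial in the pay-offs and boundary values (Theorem \ref{theosystem}).
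\end{itemize}

The first two results concern arbitrary frequency-dependent fitnesses. This is the generality in which both (\ref{twoformula}) and the bounds of \cite{FN} hold, and it is wider than the class of $3\times3$ games. The first result also needs unbounded fitness ratios. Both are statements about formulas, in which an intermediate quantity is written out each time it is used. They do not prevent one from solving the linear system in polynomial time.

The first result comes from an example (Theorem \ref{theoparity}) in which the logarithms of the fitnesses are affine functions of a parameter $t$. For $N^{\Omega(\log N)}$ consecutive integers $t$, the winner is decided by the parity of $t$. With two strategies the likely winner can change at most $N-1$ times in such a family.

Several of our tools come from complexity theory. Shortest paths which change superpolynomially often with a parameter were constructed by Carstensen \cite{carstensen} and by Mulmuley and Shah \cite{MS}, and in planar graphs by Gajjar and Radhakrishnan \cite{GR}. Our Proposition \ref{propstrip} is a variant of their construction. The idea of counting such changes to bound the size of subtraction-free formulas is due to Hrube\v{s} and Yehudayoff \cite{HY}. Theorem \ref{theoclosed} is a reduction to the theorem of Limaye, Srinivasan and Tavenas \cite{LST}. Our task is to find these structures inside a process which moves in a plane and in which the fitnesses control only the births, and, for the first result, to turn them into a change of the winner.

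The plan is the following. Sect. \ref{secdef} defines the process and the formulas we consider. The example is constructed in Sect. \ref{secexample} and applied to subtraction-free formulas in Sect. \ref{secpositive}. Sect. \ref{secexact} treats exact formulas with subtraction and linear systems, and Sect. \ref{secconc} discusses what is left open. Two auxiliary results which do not involve the Moran process are proved in the Appendix.

\section{Definitions and notations}
\label{secdef}
\subsection{The Moran process with three strategies}

A state is a vector $\mathbf n=(n_A,n_B,n_C)$ of non-negative integers with sum $N\ge3$. As in \cite{FN}, we also denote it by $(i,j)$, where $i=n_A$ and $j=n_B$. A state is \textit{interior} if all three types are present, and otherwise it is on the \textit{boundary}. A \textit{fitness table} assigns to each state three positive numbers $F_A(\mathbf n)=f_{ij}$, $F_B(\mathbf n)=g_{ij}$ and $F_C(\mathbf n)=h_{ij}$.

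For types $X\ne Y$, let $\mathbf n^{XY}$ be the state with one more $X$ and one fewer $Y$ than $\mathbf n$. The step from $\mathbf n$ to $\mathbf n^{XY}$, in which we say that $X$ \textit{replaces} $Y$, has probability
\begin{equation}\label{transition}
\frac{n_XF_X(\mathbf n)}{S(\mathbf n)}\,\frac{n_Y}{N}\;,\qquad S(\mathbf n)=\sum_X n_XF_X(\mathbf n)\;.
\end{equation}
With the remaining probability the state does not change. Almost surely one type eventually fixates. The probability $\alpha(\mathbf n)=\alpha_{ij}$ that this type is A satisfies
\begin{equation}\label{system}
\sum_{X\ne Y}n_Xn_YF_X(\mathbf n)\,[\alpha(\mathbf n^{XY})-\alpha(\mathbf n)]=0\;.
\end{equation}

We have $\alpha_{0j}=0$. On the other two sides of the boundary, $\alpha$ is given by the two-strategy formula
\begin{equation}\label{twoformula}
\pi_i=\frac{1+\sum_{k=1}^{i-1}\prod_{a=1}^k r_a^{-1}}{1+\sum_{k=1}^{N-1}\prod_{a=1}^k r_a^{-1}}\quad(1\le i\le N)\;,\qquad \pi_0=0\;,
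\end{equation}
with $r_a=f_{a,N-a}/g_{a,N-a}$ if C is absent and $r_a=f_{a0}/h_{a0}$ if B is absent. Given these values, the equations (\ref{system}) at the $(N-1)(N-2)/2$ interior states have a unique solution \cite[Theorem 1]{FN}. In particular, $\alpha_{ij}$ is a rational function of the table, with no singularity at positive fitnesses.

A positive $3\times3$ pay-off matrix $M=(m_{kl})$ defines the table
\begin{align}
(N-1)f_{ij}&=m_{11}(i-1)+m_{12}\,j+m_{13}(N-i-j)\;,\nonumber\\
(N-1)g_{ij}&=m_{21}\,i+m_{22}(j-1)+m_{23}(N-i-j)\;,\label{payoff}\\
(N-1)h_{ij}&=m_{31}\,i+m_{32}\,j+m_{33}(N-i-j-1)\;,\nonumber
\end{align}
the fitnesses of absent types being irrelevant. An intensity of selection $w$ is included by writing $1-w+wm_{kl}$ in place of $m_{kl}$. General tables correspond to games played by the whole population at once. We assume (\ref{payoff}) only in Sect. \ref{secsystem}.

\subsection{Formulas}

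A \textit{formula} is a finite rooted tree whose leaves are fitnesses or real constants. Each other node is a quotient of two arguments, or a sum, product, minimum or maximum of two or more arguments. Subtraction is obtained through negative constants. The \textit{size} of the formula is its number of leaves, and its \textit{depth} is the height of the tree. A different formula, with arbitrary constants, may be used for each $N$ and each initial state.

A formula is \textit{positive}, or subtraction-free, if all its constants are positive. In positive formulas we also allow nodes $u\mapsto u^p$ with any fixed real $p$.

An expression printed with a fixed number of signs $\sum$, $\prod$, $\min$ and $\max$, each over polynomially many indices, is a formula of bounded depth and polynomial size. This is the case for (\ref{twoformula}), and also for the bounds in \cite[Theorem 5]{FN}, which we now recall. For $0<i<N$, the probabilities $Z^+_{ij}$ and $Z^-_{ij}$ of increasing and decreasing the number of A individuals have ratio
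\[
\frac{Z^+_{ij}}{Z^-_{ij}}=\frac{(N-i)f_{ij}}{jg_{ij}+(N-i-j)h_{ij}}\;.
\]
Let $r_i^{low}$ and $r_i^{up}$ be its minimum and maximum over $j$, and let $\pi^{low}$ and $\pi^{up}$ be obtained by using them in (\ref{twoformula}). These are positive formulas of bounded depth and size $O(N^3)$. The next result is stated in \cite{FN} for pay-off matrices and large $N$. We check that neither restriction is needed.

\begin{proposition}\label{propFN}
For every $N$ and every fitness table, $\pi_i^{low}\le\alpha_{ij}\le\pi_i^{up}$.
\end{proposition}

\textbf{Proof}
The increments $\delta_i=\pi_i^{low}-\pi_{i-1}^{low}$ are positive and satisfy $r_i^{low}\delta_{i+1}=\delta_i$. Hence $Z^+_{ij}\delta_{i+1}-Z^-_{ij}\delta_i\ge0$, so that $\pi^{low}$ evaluated at the current number of A individuals is a bounded submartingale. Its final value is $1$ if A fixates and $0$ otherwise, which gives the lower bound. In the same way $\pi^{up}$ gives a supermartingale. $\blacksquare$

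\section{An example in which the winner changes very often}
\label{secexample}

Throughout this section and the next, $d$ is a positive integer and
\[
T=\{0,1,\dots,2\cdot4^{d^2}-1\}\;.
\]

\begin{theorem}\label{theoparity}
Suppose that the initial state $\mathbf n^0$ has at least $16^d+3$ individuals of each type. There exist exponents $e_X(\mathbf n;t)$, affine in $t$, such that for the tables
\begin{equation}\label{family}
F_X(\mathbf n)=\varepsilon^{e_X(\mathbf n;t)}
\end{equation}
and every $t\in T$,
\[
\lim_{\varepsilon\to0}\alpha(\mathbf n^0)=
\begin{cases}1&\text{if $t$ is even,}\\ 0&\text{if $t$ is odd.}\end{cases}
\]
\end{theorem}

For comparison, take two strategies and fitnesses of the form (\ref{family}) with $\varepsilon$ fixed. By (\ref{twoformula}), $\pi_i-1/2$ has the sign of a linear combination of $N$ exponential functions of $t$, so it changes sign at most $N-1$ times. In Theorem \ref{theoparity}, $N$ may be as small as $3\cdot16^d+9$, and the number of changes is $N^{\Omega(\log N)}$.

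The idea is to let selection push the population back to $\mathbf n^0$, leaving two routes of escape. One leads to the fixation of A and the other to the fixation of B. The probability of each escape is governed by a shortest path problem, and the cheaper route wins.

The shortest path problems are of the following kind. A \textit{strip of length $L$} is a collection of weights $w_k(b,\sigma)$, each an affine function of $t$. Here $k\in\{1,\dots,L\}$ is the \textit{layer}, $b\in\mathbb Z$ is the \textit{position} and $\sigma\in\{0,1\}$ is the \textit{move}. A path in the strip is a sequence $b_0,\dots,b_L$ with $b_k-b_{k-1}\in\{0,1\}$, and its cost is $\sum_kw_k(b_{k-1},b_k-b_{k-1})$. Let $P_b(t)$ be the least cost of a path starting at $b$. By Proposition \ref{propstrip} in the Appendix, there is a strip of length $L\le16^d$ such that
\begin{equation}\label{stripparity}
P_1(t)-P_0(t)=t\bmod2\qquad\text{for all }t\in T\;.
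\end{equation}
We fix this strip and turn to the proof of Theorem \ref{theoparity}.

\medskip
\textbf{Proof}
We describe a state by $z=\mathbf n-\mathbf n^0$, whose coordinates have sum zero, and put
\[
D=\sum_X\max(z_X,0)=\sum_X\max(-z_X,0)\;,\qquad m=L+2\;.
\]
A step changes $D$ by at most $1$, and a step in which a type $X$ with $z_X<0$ reproduces cannot increase $D$. Since $\mathbf n^0$ has more than $m$ individuals of each type, the states with $D\le m$ are interior. Consider the four disjoint sets
\begin{align*}
U_A&=\{z_A\ge1,\ z_C\ge1,\ D<m\}\;,&\Omega_A&=\{z_A\ge1,\ z_B\le-m\}\;,\\
U_B&=\{z_B\ge1,\ z_C\ge1,\ D<m\}\;,&\Omega_B&=\{z_B\ge1,\ z_A\le-m\}\;.
\end{align*}
Let $\overline w$ be $1$ plus the maximum of $|w_k(b,\sigma)|$ over all $k$ and $\sigma$, $0\le b\le L$ and $t\in T$. Put $K=(2L+2)\overline w$ and $H=(L+1)K$. The exponents are defined as follows.
\begin{itemize}
\item[(a)] In $U_A$,
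\[
e_B=0\;,\qquad e_A=K+w_{D-1}(z_A,1)\;,\qquad e_C=K+w_{D-1}(z_A,0)\;.
\]
\item[(b)] In $U_B$, with $K'=K+1/(2L)$,
\[
e_A=0\;,\quad e_B=K'+w_{D-1}(z_B-1,1)\;,\quad e_C=K'+w_{D-1}(z_B-1,0)\;.
\]
\item[(c)] In $\Omega_X$, for $X=A,B$, we set $e_X=0$ and the other two exponents equal to $H$.
\item[(d)] At the other states with $2\le D\le m$, we set $e_X=0$ if $z_X<0$ and $e_X=H$ if $z_X\ge0$.
\item[(e)] At all remaining states the three exponents are $0$.
\end{itemize}

Fix $t\in T$ and let $\varepsilon\le1$. All exponents are non-negative, and at each state some type which is present has exponent $0$. Thus $1\le S(\mathbf n)\le N$. By (\ref{transition}), a possible step in which $X$ replaces another type has probability $\varepsilon^{e_X}$, up to factors bounded above and below independently of $\varepsilon$. We call $e_X$ the \textit{cost} of this step. The cost of a sequence of steps is the sum of their costs.

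\textit{Reduction to least costs.} Let $p_X$ be the probability, starting at $\mathbf n^0$, that $X$ fixates before any return to $\mathbf n^0$. By the Markov property,
\begin{equation}\label{renewal}
\alpha(\mathbf n^0)=\frac{p_A}{p_A+p_B+p_C}\;.
\end{equation}
Let $c_X$ be the least cost of a sequence of steps from $\mathbf n^0$ to the fixation of $X$. We claim that $p_X/\varepsilon^{c_X}$ is bounded above and below as $\varepsilon\to0$. The argument is of the kind used in \cite[Chapter 6]{FW}. The lower bound follows by considering one cheapest sequence without repeated states.

For the upper bound, let $\mathcal S$ consist of $\mathbf n^0$ and the three absorbing states. From every state, steps of cost zero lead to $\mathcal S$. In $\Omega_X$, let $X$ replace the other types until it fixates. At a state outside $\Omega_A\cup\Omega_B$ with $1\le D\le m$, some type with $z_X<0$ has exponent zero, and by replacing a type with $z_Y>0$ it lowers $D$. At a state outside $\Omega_A\cup\Omega_B$ with $D>m$, let one type replace the others until it fixates or one of the previous cases applies. It follows that the expected number of visits to any state before hitting $\mathcal S$ is at most some $G\ge1$ independent of $\varepsilon$.

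Now erase the loops, in chronological order, from each trajectory counted in $p_X$. The trajectories which give a fixed sequence of $k$ steps have total probability at most $G^k$ times the product of the probabilities of these steps. There are finitely many sequences without repeated states, so the claim follows.

\textit{Calculation of the least costs.} Call a step \textit{paid} if it starts in $U_A\cup U_B$ and has positive cost. Such a cost lies between $K-\overline w$ and $K+\overline w$. The states $z=(1,-2,1)$ and $z=(-2,1,1)$ are the only ones with $D=2$ in $U_A$ and $U_B$, respectively. By (e), both are reached from $\mathbf n^0$ at cost zero.

Starting at $(1,-2,1)$, let A or C replace B for $L$ consecutive steps. These sequences correspond exactly to the paths of the strip starting at position $1$, the position being $z_A$. They end in $\Omega_A$, from where A fixates at no further cost. Similarly, the sequences of $L$ steps from $(-2,1,1)$ in which B or C replaces A correspond to the paths starting at position $0$, and lead to the fixation of B. The least costs in these two families are
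\begin{equation}\label{costs}
LK+P_1(t)\qquad\text{and}\qquad LK+\tfrac12+P_0(t)\;,
\end{equation}
and both are at most $L(K+\overline w)$.

Conversely, take any sequence from $\mathbf n^0$ to an absorbing state with cost at most $L(K+\overline w)$. Both $H$ and $(L+1)(K-\overline w)$ exceed this number. So the sequence has no step of cost $H$ and at most $L$ paid steps. For each $k=2,\dots,m-1$ it must contain a step from $D=k$ to $D=k+1$. Such a step is paid, because at these levels only types with $z_X<0$ reproduce at cost zero. There are $L$ values of $k$, so there is exactly one such step for each $k$ and there are no other paid steps.

A paid step which increases $D$ replaces a B if it starts in $U_A$, and an A if it starts in $U_B$. It therefore leads from $U_X$ to $U_X\cup\Omega_X$. If it ends in $U_X$, it cannot be followed by a step of cost zero: that step would lower $D$ and force a second increase from the same level. Hence the $L$ paid steps are consecutive and belong to one of the two families above. They end in $\Omega_A$ or $\Omega_B$, and neither set can be left without a step of cost $H$.

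We conclude that $c_A$ and $c_B$ are the two numbers in (\ref{costs}) and that $c_C$ is larger than both. By (\ref{stripparity}), $c_A-c_B$ equals $-1/2$ for even $t$ and $1/2$ for odd $t$. The theorem follows from (\ref{renewal}). $\blacksquare$

\section{Lower bounds for positive formulas}
\label{secpositive}

A short positive formula cannot follow all the changes of winner in Theorem \ref{theoparity}.

\begin{theorem}\label{theopositive}
Suppose that the initial state has at least $16^d+3$ individuals of each type, and write $\alpha$ for the fixation probability of A as a function of the fitness table. Let $\Phi$ be a positive formula whose size $s$ satisfies
\begin{equation}\label{small}
2s^8<4^{d^2}\;.
\end{equation}
Then the supremum of $|\Phi-\alpha|$ over all tables is at least $1/2$. Moreover, for every $\eta>0$:
\begin{itemize}
\item if $\Phi\le\alpha$ for all tables, there is a table with $\Phi<\eta$ and $\alpha>1-\eta$;
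\item if $\Phi\ge\alpha$ for all tables, there is a table with $\Phi>1-\eta$ and $\alpha<\eta$.
\end{itemize}
\end{theorem}

If $\nu$ is the initial number of individuals of the rarest type, we may take $d=\lfloor\log_{16}(\nu-3)\rfloor$. For large $\nu$, condition (\ref{small}) then holds whenever
\[
s\le\nu^{(\log_2\nu)/65}\;.
\]
For fixed positive initial frequencies and large $N$, this includes every polynomial size, and in particular the bounds in Proposition \ref{propFN}.

\medskip
\textbf{Proof}
Without changing the size, we may assume that no node has more than two arguments. Evaluate $\Phi$ on the tables (\ref{family}), now for any real $t$. By induction, the value at each node $v$ is asymptotic, as $\varepsilon\to0$, to $a_v(t)\varepsilon^{\lambda_v(t)}$ with $a_v(t)>0$.

At a leaf, $a_v$ is constant and $\lambda_v$ is affine. Products add the exponents, quotients subtract them and powers multiply them by a constant. Sums and maxima take the smaller exponent, and minima take the larger one. In every case $a_v$ is determined by the coefficients of the arguments and the sign ($+$, $0$ or $-$) of the difference between their exponents.

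Therefore $\lim_{\varepsilon\to0}\Phi\in[0,\infty]$ depends on $t$ only through the signs of at most $s$ functions: these differences, at the $s-1$ binary nodes, and the exponent at the root. Each of them is built from at most $s$ affine functions by sums, minima and maxima. Indeed, multiplications by constants may be moved to the leaves, exchanging minima and maxima when the constant is negative.

By Proposition \ref{proppieces} in the Appendix, each of these functions has at most $s^7$ affine pieces. Its sign is thus locally constant outside a set of at most $2s^7$ points. Altogether there are at most $2s^8$ exceptional points. By (\ref{small}), one of the disjoint intervals $[2k,2k+1]$, $0\le k<4^{d^2}$, contains none of them.

So $\Phi$ has the same limit for $t=2k$ and $t=2k+1$, whereas by Theorem \ref{theoparity} the limits of $\alpha$ are $1$ and $0$. This proves the first assertion. If $\Phi\le\alpha$, the common limit is $0$ and we take $t=2k$ with small $\varepsilon$. If $\Phi\ge\alpha$, it is at least $1$ and we take $t=2k+1$. $\blacksquare$

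\medskip
For exact formulas, large fitness ratios are not needed.

\begin{corollary}\label{coropen}
Under the hypotheses of Theorem \ref{theopositive}, $\Phi$ does not agree with $\alpha$ on any non-empty open set of fitness tables.
\end{corollary}

\textbf{Proof}
Suppose it does. Two continuous functions either coincide on an open set or satisfy a strict inequality on a smaller one. By shrinking the set, we may thus replace each minimum and maximum by one of its arguments. The new formula is no larger, and it is real analytic on the connected set of all tables. So is $\alpha$. They agree everywhere, contradicting Theorem \ref{theopositive}. $\blacksquare$

\medskip
Subtraction does not avoid the obstacle either, if the formula has to tolerate rounding errors. In the next result $\delta$ may depend on $N$ and on the formula.

\begin{corollary}\label{corround}
Let the initial state and the size $s$ be as in Theorem \ref{theopositive}. Let $\Phi$ be made of binary sums, products and quotients, with non-zero constants of either sign. For every $\delta>0$, one argument of each sum can be multiplied by a constant in $(1-\delta,1+\delta)$ so that the resulting formula $\Phi'$ satisfies $\sup|\Phi'-\alpha|\ge1/2$, the supremum being over the tables at which $\Phi'$ is defined.
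\end{corollary}

\textbf{Proof}
Choose the constants, all non-zero, from the leaves to the root, so that the leading coefficients do not cancel in any sum for any $t\in T$. This excludes only finitely many values of each constant. The proof of Theorem \ref{theopositive} then applies to $\Phi'$, with non-zero coefficients $a_v$ and limits in $[-\infty,\infty]$. $\blacksquare$

\section{Exact formulas and linear systems}
\label{secexact}

In this section the initial state $(i,j)$ is interior, and $\ell=N-i-j$ is the initial number of C individuals. Both results come from the limit in which C is much fitter than the other types. For interior states $(a,b)$ put
\begin{equation}\label{xy}
x_{ab}=\frac{af_{ab}}{(a+b)h_{ab}}\;,\qquad y_{ab}=\frac{bg_{ab}}{(a+b)h_{ab}}\;,
\end{equation}
and let $u_a=\alpha_{a,N-a}$. A \textit{direct path} is a sequence of $\ell$ steps from $(i,j)$, each increasing one of the two coordinates by $1$. A step from $(a,b)$ has weight $x_{ab}$ if it increases $a$, and $y_{ab}$ if it increases $b$. Define
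\begin{equation}\label{defLambda}
\Lambda=\sum_{\text{direct paths}}u_{a'}\prod_{\text{steps}}(\text{weight of the step})\;,
\end{equation}
where $(a',N-a')$ is the end of the path.

\begin{proposition}\label{proplimit}
Fix a table and divide all fitnesses of type C by $\varepsilon$. Then $\alpha_{ij}=\varepsilon^\ell\Lambda+O(\varepsilon^{\ell+1})$ as $\varepsilon\to0$, where $\Lambda$ is evaluated at the original table.
\end{proposition}

\textbf{Proof}
Consider only the steps which change the state, until C is extinct or fixed. Call a step exceptional if A or B reproduces. Each step is exceptional with probability $O(\varepsilon)$, and at most $N$ other steps can occur in a row. By the strong Markov property, the probability of more than $\ell$ exceptional steps is $O(\varepsilon^{\ell+1})$.

Type C becomes extinct with at most $\ell$ exceptional steps only if the process follows a direct path. From $(a,b)$, the probabilities that A replaces C and that B replaces C are $\varepsilon x_{ab}+O(\varepsilon^2)$ and $\varepsilon y_{ab}+O(\varepsilon^2)$. At the end of the path A fixates with probability $u_{a'}$, which does not depend on $\varepsilon$. $\blacksquare$

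\subsection{Formulas of bounded depth}

Let $\mathrm{IMM}_{n,q}$ be the $(1,1)$ entry of a product of $q$ matrices of order $n$ whose entries are distinct variables. We use the following case of the theorem of Limaye, Srinivasan and Tavenas \cite{LST}.
\begin{quote}
For each fixed depth there is $\gamma>0$ such that, for large $n$ and $q=\lfloor(\log n)/100\rfloor$, every formula of that depth which computes $\mathrm{IMM}_{n,q}$ using sums, products and real constants has size at least $n^{q^\gamma}$.
\end{quote}

\begin{theorem}\label{theoclosed}
For every $\Delta$ there exist $c>0$ and $\ell_0$ with the following property. If $\ell\ge\ell_0$, every formula of depth at most $\Delta$, with constants of either sign, which is defined and equal to $\alpha_{ij}$ on a non-empty open set of fitness tables has size at least $\ell^{(\log\ell)^c}$.
\end{theorem}

Thus no expression with a fixed number of summation and product signs, each over polynomially many indices, does for three strategies what (\ref{twoformula}) does for two. This holds already for one A and one B individual among $N-2$ of type C.

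\medskip
\textbf{Proof}
Let $s$ be the size of the formula. We call a formula \textit{small} if its depth is at most $C$ and its size at most $(s\ell)^C$, for some $C$ depending only on $\Delta$. We will construct a small formula without quotients for $\Lambda$, and then for a matrix product.

As in Corollary \ref{coropen}, we may remove all minima and maxima. The formula then equals $\alpha_{ij}$ as a rational function, and none of its divisors vanishes identically.

We next take the $x_{ab}$, the $y_{ab}$ and $u_1,\dots,u_{N-1}$ as independent variables. To do so, we use (\ref{xy}) to express $f_{ab}$ and $g_{ab}$ at interior states. On the side where C is absent we substitute
\[
f_{a,N-a}=g_{a,N-a}\,\frac{u_a-u_{a-1}}{u_{a+1}-u_a}\qquad(0<a<N)\;,
\]
with $u_0=0$ and $u_N=1$. By (\ref{twoformula}), this gives $\alpha_{a,N-a}=u_a$ whenever the $u_a$ are increasing. Finally, each leaf $h_{ab}$ of the original formula becomes $h_{ab}/\varepsilon$. Every table is obtained in this way, already with $\varepsilon=1$, so no divisor becomes identically zero. Each leaf has been replaced by a formula of bounded size. Let $\xi$ denote all the variables other than $\varepsilon$. In these variables $\Lambda$ is a polynomial of degree $\ell+1$.

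\textit{Removing the quotients.} Represent each node by a numerator and a denominator, using for sums the rule
\[
\sum_k\frac{P_k}{Q_k}=\frac{\sum_kP_k\prod_{k'\ne k}Q_{k'}}{\prod_kQ_k}\;.
\]
Each level of the tree multiplies the size by $O(s)$ and adds at most two to the depth. Hence $\alpha_{ij}=P/Q$, where the polynomials $P$ and $Q\ne0$ have small formulas without quotients.

The degree of such a formula is at most its size. By Lagrange interpolation, the coefficient of a given power of one variable is a linear combination of polynomially many copies of the formula, with that variable replaced by constants. So this coefficient also has a small formula. Let $\varepsilon^k$ be the lowest power of $\varepsilon$ occurring in $Q$, let $\widehat Q(\xi)$ be its coefficient, and let $\widehat P(\xi)$ be the coefficient of $\varepsilon^{k+\ell}$ in $P$. Proposition \ref{proplimit} gives $\widehat P=\Lambda\widehat Q$ on an open set, and therefore identically.

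The remaining division is removed by Strassen's method \cite{strassen}. Choose $\xi_0$ with $\widehat Q(\xi_0)\ne0$, and rescale $\widehat P$ and $\widehat Q$ so that $\widehat Q(\xi_0)=1$. With $\xi_\tau=\xi_0+\tau(\xi-\xi_0)$, the polynomial $1-\widehat Q(\xi_\tau)$ is divisible by $\tau$. Thus
\[
\widehat P(\xi_\tau)\sum_{r=0}^{\ell+1}\bigl(1-\widehat Q(\xi_\tau)\bigr)^r\equiv\Lambda(\xi_\tau)\pmod{\tau^{\ell+2}}\;.
\]
It follows that $\Lambda(\xi)$ is the sum of the coefficients of $\tau^0,\dots,\tau^{\ell+1}$ on the left-hand side. A second interpolation gives a small formula without quotients for $\Lambda$. In this formula the variables may be given any real values.

\textit{Obtaining a matrix product.} The sum (\ref{defLambda}) may be calculated in $\ell$ rounds. We start with the vector $(v_p)_{p\in\mathbb Z}$ having $v_0=1$ and all other entries zero, where $p$ stands for $a-i$. Each round has the form
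\[
v_p\ \longleftarrow\ y_pv_p+x_{p-1}v_{p-1}\;,
\]
with new variables $x_p,y_p$ at every position that can be occupied in that round. Then $\Lambda$ is the linear combination of the final entries with coefficients $u_{i+p}$.

Regard $2n$ consecutive entries, starting at $p=0$, as registers. One round can perform any of the following operations.
\begin{itemize}
\item With all $x_p=0$, it multiplies the registers by arbitrary constants.
\item With all $y_p=1$ and one non-zero $x_p$, it adds a multiple of a register to its right neighbor.
\item With all $x_p=1$ and one non-zero $y_p$, it adds a multiple of a register to its left neighbor, while the whole block of registers moves one place to the right.
\end{itemize}
Neighboring registers are exchanged in four rounds:
\[
(v,v')\to(v,v+v')\to(-v',v+v')\to(-v',v)\to(v',v)\;.
\]
So $O(n)$ rounds add a variable multiple of any register to any other. In $O(n^3)$ rounds we can then multiply the vector held in $n$ registers by a matrix of variables, accumulate the result in the other $n$ registers, and erase the old vector. Unused rounds are set to the identity, and the $u_a$ select one entry at the end.

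Consequently there is $n$ of order $\ell^{1/4}$ such that, for all $q\le n$, $\mathrm{IMM}_{n,q}$ is obtained from $\Lambda$ by substituting constants and variables. The quoted theorem gives $(s\ell)^C\ge n^{q^\gamma}$ with $q$ of order $\log\ell$. This proves the result with $c=\gamma/2$. $\blacksquare$

\subsection{Pay-off matrices}
\label{secsystem}

For the fitnesses (\ref{payoff}) a superpolynomial bound is impossible. Indeed, $\alpha_{ij}$ is a quotient of polynomials of degree $O(N^2)$ in only nine variables, and these have polynomially many terms. In this case we determine instead how large a linear system has to be.

\begin{theorem}\label{theosystem}
Let the fitnesses be given by (\ref{payoff}). Consider a square linear system $E\mathbf v=\mathbf b$ in which the entries of $E$ are affine functions of the pay-offs, and the entries of $\mathbf b$ are polynomials in the pay-offs and the boundary values of $\alpha$. Suppose that, for all $M$ in a non-empty open set of positive matrices, $E$ is invertible and the first coordinate of $\mathbf v$ is $\alpha_{ij}$. Then the system has at least $\ell(\ell+1)/2$ unknowns.
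\end{theorem}

The equations (\ref{system}) at the interior states form a system of this kind. For $i=j=1$ the bound is $(N-1)(N-2)/2$, so it is attained exactly.

\medskip
\textbf{Proof}
For a non-zero polynomial $Q$ in the pay-offs, let $Q^*$ be its homogeneous part of highest degree in the third row of $M$. This operation preserves products. Suppose that $\alpha_{ij}=P/Q$ with $P$ and $Q$ polynomials. Dividing the third row by $\varepsilon$ divides the fitnesses of C by $\varepsilon$. As $\Lambda>0$, Proposition \ref{proplimit} gives the identity of rational functions
\begin{equation}\label{top}
P^*=\Lambda\,Q^*\;.
\end{equation}

Direct paths visit $\ell(\ell+1)/2$ interior states, namely those with $a\ge i$, $b\ge j$ and $a+b<N$. We claim that, for each such state $(a_*,b_*)$, the linear form $h_{a_*b_*}$ divides $Q^*$.

As the third row ranges over $\mathbb R^3$, $h_{ab}$ ranges over all affine functions of $(a,b)$. Keep the first two rows positive and take
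\[
h_{ab}=\tau+\mu(a_*-a)+\mu'(b_*-b)\;,
\]
with $\mu,\mu'>0$ and $\mu/\mu'$ irrational. At $\tau=0$ only $h_{a_*b_*}$ vanishes. Hence $\tau\Lambda$ tends, as $\tau\to0$, to a sum over the direct paths through $(a_*,b_*)$. On each of these paths, $h$ is positive before this state and negative at the $N-1-a_*-b_*$ interior states after it. All the other factors are positive, so all terms of the sum are non-zero and have the same sign. Thus $|\Lambda|\to\infty$, and by (\ref{top}) $Q^*$ vanishes at $\tau=0$. The matrices so obtained are dense in an open subset of the hyperplane $h_{a_*b_*}=0$, which proves the claim.

By (\ref{twoformula}), the boundary values of $\alpha$ are polynomials divided by
\[
Q_1=\sum_{k=0}^{N-1}\prod_{a=1}^kg_{a,N-a}\prod_{a=k+1}^{N-1}f_{a,N-a}
\qquad\text{or}\qquad
Q_2=\sum_{k=0}^{N-1}\prod_{a=1}^kh_{a0}\prod_{a=k+1}^{N-1}f_{a0}\;.
\]
By Cramer's rule we may therefore take $Q=(Q_1Q_2)^p\det E$ for some integer $p\ge0$. The coefficients of each form $h_{ab}$ have sum $1$, so different states give non-proportional forms. Now $Q_1$ does not involve the third row, and $Q_2^*=\prod_{a=1}^{N-1}h_{a0}$. Hence neither $Q_1^*$ nor $Q_2^*$ is divisible by the form of an interior state. All the $\ell(\ell+1)/2$ forms in the claim must then divide $(\det E)^*$. The degree of $\det E$ is at most the number of unknowns, and the theorem follows. $\blacksquare$

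\section{Conclusions}
\label{secconc}

For general frequency-dependent fitnesses, the lack of a formula like (\ref{twoformula}) for three strategies is unavoidable. So is the looseness of the bounds in \cite{FN}: every valid bound given by a positive formula of polynomial size is, for large $N$ and suitable fitnesses, wrong by almost $1$. A bound which is always accurate must be much longer, restrict the fitnesses, rely on exact cancellations, or leave the class of formulas considered here. Elimination methods take the last route. By reusing intermediate results they solve (\ref{system}) in polynomially many operations, even without subtraction \cite{GTH}.

Theorem \ref{theopositive} forbids subtraction and Theorem \ref{theoclosed} bounds the depth. Without either restriction, Cramer's rule and \cite{berkowitz} give an exact formula of size $N^{O(\log N)}$. A superpolynomial lower bound in that generality would imply one for formulas computing the determinant, which to our knowledge remains open.

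Theorems \ref{theopositive} and \ref{theoclosed} are asymptotic, and we have not tried to optimize their constants. The most interesting question left is whether short positive formulas can approximate the fixation probabilities when all fitnesses lie in a fixed interval such as $[1,2]$. Corollary \ref{coropen} excludes exact ones, but our argument for approximations does not apply there.

\appendix
\section{Some results on piecewise affine functions}

The first result provides the strip used in Sect. \ref{secexample}. It follows the recursive scheme of \cite{carstensen,MS,GR}, with three copies of a smaller network, costs linear in the entry position, and links of quadratic cost. We give a complete proof because we need the strip form and the exact identity (\ref{stripparity}).

\begin{proposition}\label{propstrip}
For every $d\ge1$ there is a strip of length at most $16^d$ such that $P_1(t)-P_0(t)=t\bmod2$ for all $t\in T=\{0,\dots,2\cdot4^{d^2}-1\}$.
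\end{proposition}

\textbf{Proof}
We say that a strip \textit{implements} $\varphi:T\to\mathbb R$ with shift $a$, range $\overline b$ and gap $\Gamma>0$ if there is a function $\psi$ on $T$ with the following property. For all $t\in T$ and $|b|\le\overline b$, the cheapest path from $b$ to $b+a$ costs $\psi(t)+b\varphi(t)$, and every path from $b$ which ends elsewhere costs at least $\Gamma$ more. We say that $\varphi$ is \textit{realizable in length $L$} if, for some fixed shift, every real multiple $\kappa\varphi$ is implemented by strips of length $L$ with any prescribed range and gap. Put $R=4^d$. We will prove three rules.
\begin{itemize}
\item[(R1)] The zero function is realizable in length $1$. If $\varphi$ is realizable in length $L$, so is any multiple of $\varphi$ plus an affine function of $t$.
\item[(R2)] If $\varphi$ and $\varphi'$ are realizable in lengths $L$ and $L'$, then $\varphi+\varphi'$ is realizable in length $L+L'$.
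\item[(R3)] If $\varphi$ is realizable in length $L$ and takes no integer value, then
\[
\rho(t)=\#\{q\in\{1,\dots,R\}:q<\varphi(t)\}
\]
is realizable in length $3L+2R$.
\end{itemize}

For (R1), the weights $w_1(b,0)=0$ and $w_1(b,1)=\Gamma$ implement zero. To add an affine function $\chi(t)$ to the implemented function, add $b\chi(t)$ to both weights at position $b$ of the first layer.

For the other rules we place several strips one after another. Those which implement some function will be called \textit{blocks}, and a path is \textit{regular} if it crosses each block with the shift of that block. We give the blocks a range larger than $\overline b$ plus the total length, and a common gap $\Gamma'$, to be chosen last. Subtract from all costs the functions $\psi$ of the blocks. The cost of the cheapest regular path is then bounded independently of $\Gamma'$, while any other path costs at least $\Gamma'$ minus a constant independent of $\Gamma'$. For large $\Gamma'$, the paths which are not regular therefore cost at least $\Gamma$ more than the cheapest regular one, and may be ignored.

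For (R2), use blocks implementing $\kappa\varphi$ and $\kappa\varphi'$, the first with shift $a$. Up to a function of $t$ alone, the cheapest regular path from $b$ costs $\kappa b\varphi+\kappa(b+a)\varphi'$. This differs from $\kappa b(\varphi+\varphi')$ by a function of $t$, as required.

For (R3), let $a$ be the shift for $\varphi$ and let $\Theta$ be a large constant. Use the following five strips in order:
\begin{enumerate}
\item a block implementing $\Theta\varphi$;
\item $R$ layers, in the $q$-th of which move $1$ costs $\Theta q$ and move $0$ costs nothing;
\item a block implementing $-2\Theta\varphi$;
\item $R$ layers, in the $q$-th of which move $0$ costs $\Theta q$ and move $1$ costs nothing;
\item a block implementing $\Theta\varphi$.
\end{enumerate}
In addition, charge $-\kappa b^2/2$ for entering the first strip at position $b$, and $\kappa(b'-a)^2/2$ for entering the third at position $b'$.

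For a regular path from $b$, let $I$ be the set of layers of the second strip in which it makes move $1$. Let $J$ be the set of layers of the fourth in which it makes move $0$. The path enters the three blocks at positions $b$, $b+a+|I|$ and $b+2a+R+|I|-|J|$. If it crosses them as cheaply as possible, its cost is, up to a function of $t$ alone,
\[
\Theta\sum_{q\in I}\bigl(q-\varphi(t)\bigr)+\Theta\sum_{q\in J}\bigl(q-\varphi(t)\bigr)+\kappa\Bigl(b|I|+\frac{|I|^2}{2}\Bigr)\;.
\]
The numbers $|q-\varphi(t)|$ are bounded away from zero, and the last term is bounded independently of $\Theta$. For large $\Theta$, the choice $I=J=\{1,\dots,\rho(t)\}$ is therefore cheaper than any other by at least $\Gamma$. This path ends at $b+3a+R$, and its cost is $\kappa b\rho(t)$ plus a function of $t$. This proves (R3).

We now remove the digits of $t$ one at a time. For $0\le k\le d$ let $\varphi_k(t)=t\bmod2R^{d-k}$. On $T$ we have $\varphi_0(t)=t$, which is realizable in length $L_0=1$. For $k<d$ and $\omega=2R^{d-k-1}$,
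\[
\varphi_{k+1}=\varphi_k-\omega\lfloor\varphi_k/\omega\rfloor\;.
\]
Here $\lfloor\varphi_k/\omega\rfloor$ is the function which (R3) produces from $(\varphi_k+\frac12)/\omega$. Hence $\varphi_{k+1}$ is realizable in length $L_{k+1}=4L_k+2R$. Finally, $\varphi_d(t)=t\bmod2$ is realizable in length
\[
L_d=4^d+\tfrac23R(4^d-1)\le16^d\;.
\]
A strip implementing it with range $1$ has the required property. $\blacksquare$

\medskip
The second result was used in Theorem \ref{theopositive}. Its proof is the balancing argument of Brent \cite{brent}.

\begin{proposition}\label{proppieces}
Consider a binary tree with $s$ leaves, which are affine functions of $t\in\mathbb R$, and whose other nodes are sums, minima and maxima. The function at the root is continuous and piecewise affine, with at most $s^7$ pieces.
\end{proposition}

\textbf{Proof}
We use induction on $s$, the case $s=1$ being clear. For $s\ge2$, descend from the root, always to the larger subtree, until reaching a subtree with at most $2s/3$ leaves. It has more than $s/3$ leaves. Let $u(t)$ be its value.

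For fixed $t$, the value at the root is obtained from $u$ by successive maps of the forms $y\mapsto y+a$, $y\mapsto\min(y,a)$ and $y\mapsto\max(y,a)$. It is therefore equal to
\[
\max\bigl(v_-,\min(v_+,u+v)\bigr)\;,
\]
where $v$ is the sum of the quantities added along the way, and $v_-\le v_+$ are the limits of the root value as $u\to-\infty$ and $u\to+\infty$.

If there is no maximum on the way to the root, then $v_-=-\infty$. Otherwise $v_-$ is given by the tree in which the first such maximum is replaced by its other argument. The same holds for $v_+$, with minima and $+\infty$. Thus each of $u$, $v$, $v_-$ and $v_+$ is constant, possibly infinite, or is given by a tree with at most $2s/3$ leaves.

By induction, the line splits into at most $4(2s/3)^7$ intervals on which all four are affine or infinite. Inside each interval, the root can change slope only where $u+v$ crosses $v_-$ or $v_+$, so it has at most three pieces there. The total is at most $12(2/3)^7s^7<s^7$. $\blacksquare$

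\begin{thebibliography}{99}

\bibitem{berkowitz}
S.~J. Berkowitz.
\newblock On computing the determinant in small parallel time using a small number of processors.
\newblock {\em Inform. Process. Lett.}, 18:147--150, 1984.

\bibitem{braga}
I.~Braga, L.~Wardil, and R.~Martinez-Garcia.
\newblock Fixation probabilities for multi-allele {Moran} dynamics with weak selection.
\newblock arXiv:2604.12004, 2026.

\bibitem{brent}
R.~P. Brent.
\newblock The parallel evaluation of general arithmetic expressions.
\newblock {\em J. ACM}, 21:201--206, 1974.

\bibitem{carstensen}
P.~J. Carstensen.
\newblock {\em The complexity of some problems in parametric linear and combinatorial programming}.
\newblock PhD thesis, University of Michigan, 1983.

\bibitem{FN}
E.~M. Ferreira and A.~G.~M. Neves.
\newblock Fixation probabilities for the {Moran} process with three or more strategies: general and coupling results.
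\newblock arXiv:1811.09552, 2018.

\bibitem{FW}
M.~I. Freidlin and A.~D. Wentzell.
\newblock {\em Random Perturbations of Dynamical Systems}.
\newblock Springer, 3rd edition, 2012.

\bibitem{GR}
K.~Gajjar and J.~Radhakrishnan.
\newblock Parametric shortest paths in planar graphs.
\newblock In {\em Proc. 60th IEEE Symposium on Foundations of Computer Science}, 2019. arXiv:1811.05115.

\bibitem{GRS}
L.~A. Goldberg, M.~Roth, and T.~C. Schwarz.
\newblock Parameterised approximation of the fixation probability of the dominant mutation in the multi-type {Moran} process.
\newblock arXiv:2303.08118, 2023.

\bibitem{GTH}
W.~K. Grassmann, M.~I. Taksar, and D.~P. Heyman.
\newblock Regenerative analysis and steady state distributions for {Markov} chains.
\newblock {\em Oper. Res.}, 33:1107--1116, 1985.

\bibitem{HY}
P.~Hrube\v{s} and A.~Yehudayoff.
\newblock Shadows of {Newton} polytopes.
\newblock In {\em 36th Computational Complexity Conference}, LIPIcs 200, 9:1--9:23, 2021.

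\bibitem{ICN}
R.~Ibsen-Jensen, K.~Chatterjee, and M.~A. Nowak.
\newblock Computational complexity of ecological and evolutionary spatial dynamics.
\newblock {\em Proc. Natl. Acad. Sci. USA}, 112:15636--15641, 2015.

\bibitem{LST}
N.~Limaye, S.~Srinivasan, and S.~Tavenas.
\newblock Superpolynomial lower bounds against low-depth algebraic circuits.
\newblock In {\em Proc. 62nd IEEE Symposium on Foundations of Computer Science}, 804--814, 2021.

\bibitem{moran}
P.~A.~P. Moran.
\newblock Random processes in genetics.
\newblock {\em P. Camb. Philos. Soc.}, 54:60--71, 1958.

\bibitem{MS}
K.~Mulmuley and P.~Shah.
\newblock A lower bound for the shortest path problem.
\newblock {\em J. Comput. Syst. Sci.}, 63:253--267, 2001.

\bibitem{nowaknature}
M.~A. Nowak, A.~Sasaki, C.~Taylor, and D.~Fudenberg.
\newblock Emergence of cooperation and evolutionary stability in finite populations.
\newblock {\em Nature}, 428:646--650, 2004.

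\bibitem{strassen}
V.~Strassen.
\newblock Vermeidung von {Divisionen}.
\newblock {\em J. Reine Angew. Math.}, 264:184--202, 1973.

\bibitem{taylor}
C.~Taylor, D.~Fudenberg, A.~Sasaki, and M.~A. Nowak.
\newblock Evolutionary game dynamics in finite populations.
\newblock {\em B. Math. Biol.}, 66:1621--1644, 2004.

\bibitem{YFM}
E.~A. Yuzbashyan, A.~Feigel, and A.~V. Morozov.
\newblock Fluctuation theorems and exact multi-allele fixation probabilities.
\newblock arXiv:2610.04090, 2026.

\end{thebibliography}

\end{document}
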